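# Critical exponents of graph convolutional networks: Optimality and limits of continuous depth in the contextual stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the accuracy of a graph convolutional network (GCN) decays with the fraction $\rho$ of labelled nodes when the graph signal sits at the threshold of the network. We consider the linear GCN with one trained layer analyzed by Duranthon and Zdeborová, at infinite regularization, on the directed contextual stochastic block model with diverging degree. The high-dimensional limit is taken first. We prove that the best test signal-to-noise ratio scales as $\rho^{1/2}$ without residual connections, as $\rho^{2/5}$ with them, and as $\rho^{1/3}$ over all polynomial filters. We compute the three scaling functions across their critical windows. In its window, the continuous GCN is asymptotically optimal among all depths and all real residual strengths. Its optimal diffusion time diverges as $\rho^{-2/5}$ and is not monotonic in the signal. Yet a PageRank filter beats it by a power of $\rho$ at the threshold, because residual connections only produce filters with real roots. At the threshold of the symmetrized graph, the continuous GCN and the best filter both have exponent $1/2$, and the former needs $\pi/2$ times as many labels.

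## I. Introduction

### A. Summary of the narrative

Graph neural networks are often trained with labels on only a small fraction $\rho$ of the nodes. They must then carry information over long distances, so depth matters most in this regime.

Duranthon and Zdeborová [1] solved a model of a deep graph convolutional network (GCN) trained on the contextual stochastic block model (CSBM). Their network performs $K$ convolutions with residual strengths $c_k$. For $c_k=K/t$ and $K\to\infty$ it becomes a diffusion of duration $t$, called the continuous GCN. Evaluating their equations numerically, they observed three things:

- At its best time $t^*$, the continuous GCN outperforms every finite depth.
- The time $t^*$ is not monotonic in the graph signal $\lambda$. They leave this unexplained.
- Directed and undirected graphs with the same $\lambda$ give almost the same accuracy.

As $\rho\to0$ this network has a continuous phase transition at $\lambda=1$. The test signal-to-noise ratio (snr) is the order parameter, and $\rho$ acts as an external field. Our question is: **what are the critical exponents of a trained GCN, and do they depend on its architecture?**

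One would expect the mean-field law $\mathrm{snr}\propto\sqrt\rho$, which Bayes-optimal inference on the graph obeys at its own threshold. On the directed graph we find three different exponents instead. The solution proves the first observation in the critical regime and accounts for the second. It also shows that the third fails at the threshold.

### B. Further motivations and related work

*1. Tight predictions for GCNs:* The CSBM and its Bayes-optimal performance are studied in [2,3]. The accuracy of a trained GCN was predicted by the replica method for one convolution in [4,5], and for any depth in [1], which is the closest work to ours. These papers keep $\rho$ fixed.

*2. Depth and thresholds:* Revealed labels round off the detectability transition [6]. The trade-off between smoothing and oversmoothing is analyzed in [7,8]. Baranwal [9] proves that the value of depth for a fixed message-passing rule on sparse graphs changes at the Kesten–Stigum threshold, with results on either side of it. Kloumann, Ugander and Kleinberg [10] derived PageRank weights as an optimal discriminator for seed expansion in block models, and [11] uses these weights in a network. We know of no earlier computation of critical exponents for the test accuracy of a trained GCN.

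*3. Non-normal matrices and Hankel operators:* The mixed moments of Ginibre matrices that we need belong to the theory developed in [12,13]. Our main noise term is the fourth power of the Schatten 4-norm of a Hankel operator. Exact integral formulas for this norm go back to [14], and its comparison with a Besov norm is due to Peller [15]. We prove the versions we use and claim no novelty for them. Our treatment of limits of real-rooted polynomials follows the classical idea of Laguerre and Pólya.

### C. Summary of the main results

We work at infinite regularization and diverging degree, and send the number of nodes to infinity before $\rho\to0$. A network is described by its filter $f$, the function that it applies to the rescaled adjacency matrix. The following holds at the threshold, for any fixed aspect ratio and feature signal.

| Graph | Allowed filters | Best test snr | Attained by |
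|---|---|---|---|
| directed | $z^K$ | $\frac{\sqrt3}{2}\rho^{1/2}$ | $K\sim\sqrt{3/\rho}$ |
| directed | $\prod_k(z+c_k)$, $c_k\in\mathbb R$ | $\frac95\big(\frac{4\sqrt{2\pi}}{9}\rho\big)^{2/5}$ | $e^{tz}$, $t\sim\big(\frac{4\sqrt{2\pi}}{9}\rho\big)^{-2/5}$ |
| directed | all polynomials | $\frac43\rho^{1/3}$ | $(1-bz)^{-1}$, $1-b\sim\rho^{1/3}$ |
| symmetrized | $e^{tz}$ | $\sqrt{2\rho/\pi}$ | $t\sim1/(8\rho)$ |
| symmetrized | all polynomials | $\sqrt\rho$ | $(2+\rho-z)^{-1/2}$ |

Non-polynomial filters are understood as limits of polynomials. Each entry comes with a matching bound over the whole class. For the directed graph we also obtain the full scaling functions. We further show that a residual GCN can be asymptotically optimal in its critical window only if $K\gg\rho^{-2/5}$.

## II. Detailed setting

### A. Contextual stochastic block model

There are $N$ nodes with independent uniform labels $y_i=\pm1$. Given $y$, the entries of the directed adjacency matrix are independent Bernoulli variables with
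$$\mathbb P(A_{ij}=1)=\frac dN+\frac{\lambda}{\sqrt N}\sqrt{\frac dN\Big(1-\frac dN\Big)}\,y_iy_j .$$
The features are $X=\sqrt{\mu/N}\,yu^T+W\in\mathbb R^{N\times M}$, where $u$ and $W$ have independent standard Gaussian entries. An independent set of $\rho N$ labels is revealed, and $R$ denotes the diagonal projector on it.

We let $N\to\infty$ with $N/M\to\alpha$, $d\to\infty$ and $d\le N/2$. Throughout, $\alpha>0$ and $\mu\ge0$ are fixed, $\lambda\ge0$ and $0<\rho<1$. The rescaled adjacency matrix is
$$S_{ij}=\frac{A_{ij}-d/N}{\sqrt{d(1-d/N)}} .$$
Its symmetrization $(S+S^T)/\sqrt2$ has signal $\lambda^{\rm s}=\sqrt2\lambda$.

### B. Analyzed architecture

For a nonzero real polynomial $f(z)=\sum_kf_kz^k$, the network outputs $f(S)Xw/\sqrt N$. The weights $w$ minimize the quadratic or logistic loss on the revealed nodes, plus $r|w|^2/2$.

We take $r\to\infty$. This is the limit in which [1] solves the continuous GCN and finds its best accuracy. Then $rw$ converges to a positive multiple of $X^Tf(S)^TRy$, so the predicted labels are the signs of
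$$h=\tfrac1M\,f(S)XX^Tf(S)^TRy. \tag{1}$$

We compare four classes of filters:

- $\mathcal F_0$: the monomials $z^K$, which have no residual connection.
- $\mathcal F_{\rm res}$: the products $\prod_{k=1}^K(z+c_k)$, for any $K$ and any real $c_k$.
- $\mathcal F_{\rm cont}$: the exponentials $e^{tz}$, $t\in\mathbb R$.
- $\mathcal F_{\rm all}$: all nonzero real polynomials.

The performance of $e^{tz}$ is defined as the limit of that of $(1+tz/K)^K$, with $K\to\infty$ after $N\to\infty$.

### C. Bayes-optimal performance

For comparison only, we recall the state evolution of [2,3] at $\mu=0$. The Bayes-optimal snr $s$ solves
$$s=(\lambda^{\rm s})^2\big[\rho+(1-\rho)\,\mathbb E\tanh(s+\sqrt sZ)\big],\qquad Z\sim\mathcal N(0,1).$$
At $\lambda^{\rm s}=1$ this gives $s\sim\sqrt\rho$. The transition at $\lambda=1$ studied below is therefore a threshold of the directed architecture. It is not an information-theoretic threshold.

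## III. Critical behaviour of the GCN

### A. Directed graph

#### 1. Asymptotic characterization

All indices start at $0$ unless stated otherwise. Set $T_k=\sum_{n\ge k}f_n\lambda^{n-k}$, so that $f_k=T_k-\lambda T_{k+1}$. Define
$$\psi_i=\sum_kT_{i+k}T_k,\qquad \Lambda_{ij}=\sum_kf_{i+k}T_{j+k},\qquad \Gamma_{ij}=\sum_kf_{i+k}f_{j+k}.$$

**Theorem 1.** *For a fixed polynomial $f\ne0$ and a test node $i$, the variable $y_ih_i/\rho$ converges in law to $\mathcal N(m,V)$, where $m=\mu T_0^2+\psi_0-\Gamma_{00}$ and*
$$\begin{aligned}V={}&\sum_{i\ge1}(\psi_i+\mu T_0T_i)^2+\sum_{i\ge0,\,j\ge1}\Lambda_{ij}^2+\frac{1-\rho}{\rho}\sum_{(i,j)\ne(0,0)}\Gamma_{ij}^2\\&+\alpha\Gamma_{00}\Big(\mu T_0^2+\psi_0+\frac{1-\rho}\rho\Gamma_{00}\Big).\end{aligned}\tag{2}$$

The proof is in Appendix A. For $f=z^K$, this recovers the replica prediction of [1].

The expected test accuracy tends to $\frac12\big(1+\operatorname{erf}(m/\sqrt{2V})\big)$. We therefore define the test snr and its optimum over a class by
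$$\mathcal S(f)=\frac{\max(m,0)^2}{V},\qquad \mathcal S_\bullet(\lambda,\rho)=\sup_{f\in\mathcal F_\bullet}\mathcal S(f).$$
The snr is unchanged when $f$ is multiplied by a constant. It is also continuous under uniform convergence on a disc of radius larger than $\max(1,\lambda)$. Formula (2) thus extends to functions analytic on such a disc, and $\mathcal S_{\rm cont}\le\mathcal S_{\rm res}$.

**Proposition 2.** *For fixed $\lambda$ and each of the four classes, $\mathcal S_\bullet(\lambda,\rho)\to(\lambda^2-1)_+$ as $\rho\to0$.*

This is the snr of principal component analysis on the graph, which [1] obtains in the oversmoothed limit.

#### 2. Scaling functions

Let
$$p(s)=\frac{\sinh2s-2s}{4s\sinh^2s},\qquad q(s)=\frac{e^{2s}-1}{2s},$$
with $p(0)=1/3$ and $q(0)=1$. For $\kappa\in\mathbb R$ and $\tau>0$, define
$$\begin{aligned}
J_0(\tau)&=\tau p(\kappa\tau)+\frac1{\tau\,q(\kappa\tau)^2},&\delta_0&=2,\\
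J_{\rm res}(\tau)=J_{\rm cont}(\tau)&=\tau p(\kappa\tau)+\frac1{\sqrt{8\pi}\,\tau^{3/2}q(\kappa\tau)^2},&\delta_{\rm res}=\delta_{\rm cont}&=\tfrac52,\\
J_{\rm all}(\tau)&=\tau+\frac{(1-2\kappa\tau)_+^4}{16\tau^2},&\delta_{\rm all}&=3.
\end{aligned}$$

**Theorem 3.** *Fix $\kappa\in\mathbb R$. For each of the four classes, as $\rho\to0$,*
$$\mathcal S_\bullet\big(1+\kappa\rho^{1/\delta_\bullet},\rho\big)\sim\frac{\rho^{1/\delta_\bullet}}{\inf_{\tau>0}J_\bullet(\tau)}. \tag{3}$$

Minimizing at $\kappa=0$ gives the first three rows of the table. The substitution $s=\kappa\tau$ shows that $1/\inf J_\bullet\sim2\kappa$ as $\kappa\to+\infty$, and that it is of order $|\kappa|^{1-\delta_\bullet}$ as $\kappa\to-\infty$. In the usual notation for critical exponents, these tails correspond to $\beta=1$ and $\gamma=1,\frac32,2$.

**Theorem 4.** *Fix $\kappa$ and let $\lambda=1+\kappa\rho^{2/5}$. Let $f_\rho$ satisfy $\mathcal S(f_\rho)\sim\mathcal S_{\rm res}(\lambda,\rho)$ as $\rho\to0$.*

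1. *If $f_\rho=e^{tz}$, every limit point of $t\rho^{2/5}$ is a minimizer $\tau^*\in(0,\infty)$ of $J_{\rm res}$.*
2. *If $f_\rho\in\mathcal F_{\rm res}$ has depth $K$, then $K\rho^{2/5}\to\infty$.*

*The minimizers satisfy $\tau^*=O(1/|\kappa|)$ as $\kappa\to-\infty$, and $\tau^*\sim\frac{5\log\kappa}{4\kappa}$ as $\kappa\to+\infty$.*

Proposition 2 and Theorems 3 and 4 are proved in Appendices B–D.

#### 3. Consequences

*a. Origin of the exponents:* Normalize $\psi_0=1$. Near the threshold two terms of (2) dominate:
$$\frac1{\mathcal S}\approx P+\frac E\rho,\qquad P=\sum_{i\ge1}\psi_i^2,\qquad E=\sum_{i,j\ge1}\Gamma_{ij}^2. \tag{4}$$

The following picture is only a guide to the proofs. The network aggregates along one direction of the edges, but training inserts $f(S)^T$ in (1). A label therefore travels $j$ steps backward and then $i$ steps forward, with weight $\Gamma_{ij}$.

For a filter of range $L$, the matrix $\Gamma$ is diagonal for $z^K$. It occupies a band of width $\sqrt L$ for $e^{tz}$, and a full square for PageRank. The noise $E$ is averaged over $L$, $L^{3/2}$ and $L^2$ shapes of walk respectively, while $P$ is of order $L$. Balancing the two terms gives $\delta=2,\frac52,3$.

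*b. Optimality of the continuous limit:* Lemma 6 writes $E$ as the electrostatic energy of the charge density $|f'|^2$ in the grounded unit disc. Real residual strengths force $f'$ to have real roots, hence $|f'(x+\mathrm iv)|\ge|f'(x)|$. The exponential achieves equality. This is why no choice of depth or of unequal or negative $c_k$ beats it to leading order in the window. The PageRank filter escapes the constraint by concentrating its charge near $z=1$.

The gain of PageRank grows only as $\rho^{-1/15}$, and the two leading-order expressions cross near $\rho=0.006$. There is thus no conflict with the good performance found in [1] at $\rho\ge0.1$.

*c. Role of the residual connections:* In [1] they serve to retain the information in the features. Theorem 3 shows that they improve the exponent even when the features are pure noise, $\mu=0$.

*d. Optimal diffusion time:* By Theorem 4, $t^*\rho^{2/5}\to0.96$ (to two decimals) at $\kappa=0$, while its limit points are small at both ends of the window. So $t^*$ is non-monotonic in $\lambda$ for all small $\rho$. The peak is the critical slowing down of the network.

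### B. Symmetrized graph

Replace $S$ by $(S+S^T)/\sqrt2$ in (1), and write $\mathcal S^{\rm s}$ for the resulting snr.

**Theorem 5.** *At $\lambda^{\rm s}=1$, as $\rho\to0$,*
$$\mathcal S^{\rm s}_{\rm all}\sim\sqrt\rho,\qquad \mathcal S^{\rm s}_{\rm cont}\sim\sqrt{2\rho/\pi}.$$
*The second value is attained at $t\sim1/(8\rho)$.*

The proof is in Appendix E. For $\mu=0$, the best filter matches the Bayes-optimal snr of Sec. II C to leading order. The continuous GCN needs $\pi/2$ times as many labels to do so.

At equal signal $1$, the snr of the continuous GCN on a directed graph exceeds that on an undirected graph by a factor of order $\rho^{-1/10}$. The network therefore does use part of the extra information that directed edges carry.

## IV. Conclusion

At infinite regularization on the directed CSBM, the critical exponents of a trained linear GCN depend on its architecture. Continuous depth is asymptotically the best that residual connections can achieve in the critical window. A better exponent requires filters with non-real roots.

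We have not treated finite regularization or bounded degree. Nor have we shown that the continuous GCN is optimal at a fixed $\rho>0$.

## Appendix A: Asymptotic characterization of the GCN

We prove Theorem 1. Condition on $y$ and $R$. Write $\mathbf e=y/\sqrt N$, $S=\lambda\mathbf{ee}^T+G$ and $F=f(S)$. Then
$$R\mathbf e=\rho\mathbf e+\sqrt{\rho(1-\rho)}\,\mathbf e',$$
where $\mathbf e'$ is a unit vector orthogonal to $\mathbf e$. We first assume that the $G_{ij}$ are independent $\mathcal N(0,1/N)$. The sign $\approx$ means that the norm of the difference tends to $0$ in probability.

*1. The features.* The vector $v=F^TR\mathbf e$ is independent of $X$. Given $v$, write
$$W=v\gamma^T/|v|+(I-vv^T/|v|^2)W',$$
with $\gamma$ and $W'$ independent and standard Gaussian. Then $X^Tv=\sqrt\mu(\mathbf e^Tv)u+|v|\gamma$. The law of large numbers gives
$$\frac h{\sqrt N}\approx\mu(\mathbf e^Tv)F\mathbf e+Fv+\sqrt{\alpha\big(\mu(\mathbf e^Tv)^2+|v|^2\big)}\,F\mathbf e'', \tag{A1}$$
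where $\mathbf e''\sim\mathcal N(0,I/N)$ is independent of $G$.

*2. The graph.* Normalized traces of polynomials in $G,G^T$ converge to vacuum expectations of the same polynomials in $c,c^*$ [16]. Here $c=\ell_1+\ell_2^*$ is the circular element, and $\ell_1,\ell_2$ are creation operators on the full Fock space with vacuum $\Omega$. The vectors $\ell_1^i\ell_2^j\Omega$ are orthonormal, and
$$c^ic^{*j}\Omega=\sum_{k\le\min(i,j)}\ell_1^{i-k}\ell_2^{j-k}\Omega.$$

By orthogonal invariance, $\mathbf a^TQ\mathbf b\approx(\mathbf a^T\mathbf b)\operatorname{Tr}Q/N$ for any such polynomial $Q$ and any $\mathbf a,\mathbf b\in\{\mathbf e,\mathbf e',\mathbf e''\}$. In limiting scalar products we may therefore replace $G^i(G^T)^j\mathbf a$ by $\sum_k|i-k,j-k;\mathbf a\rangle$, where all the vectors $|i,j;\mathbf a\rangle$ are orthonormal.

Since $\mathbf e^TG^j\mathbf e\to0$ for $j\ge1$, expanding the powers of $S$ gives
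$$F\approx f(G)+\lambda\sum_{i,k}T_{i+k+1}G^i\mathbf{ee}^TG^k.$$
Using $f_k+\lambda T_{k+1}=T_k$, we obtain the replacements
$$F\mathbf e\to\sum_iT_i|i,0;\mathbf e\rangle,\qquad F\mathbf e''\to\sum_if_i|i,0;\mathbf e''\rangle,\qquad FF^T\mathbf e'\to\sum_{i,j}\Gamma_{ij}|i,j;\mathbf e'\rangle,$$
$$FF^T\mathbf e\to\sum_i\psi_i|i,0;\mathbf e\rangle+\sum_{i\ge0,\,j\ge1}\Lambda_{ij}|i,j;\mathbf e\rangle .$$

In particular $\mathbf e^Tv\to\rho T_0$ and $|v|^2\to\rho^2\psi_0+\rho(1-\rho)\Gamma_{00}$. The components of (A1) along $\mathbf e$ and $\mathbf e'$ tend to $\rho(\mu T_0^2+\psi_0)$ and $\sqrt{\rho(1-\rho)}\,\Gamma_{00}$. The remainder has squared norm tending to $\rho^2V$.

The law of $h$ is invariant under the orthogonal maps fixing $\mathbf e$ and $\mathbf e'$. Hence the direction of the remainder is uniform, and its coordinates are asymptotically Gaussian. On a test node, $\mathbf e'_i=-\sqrt{\rho/(1-\rho)}\,\mathbf e_i$. This proves the theorem for Gaussian $G$.

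*3. Bernoulli edges.* In both models the $G_{ij}$ are independent and centered. Uniformly in $i,j$, they satisfy $\mathbb EG_{ij}^2=(1+o(1))/N$ and $\mathbb E|G_{ij}|^k=o(1/N)$ for $k\ge3$.

Expand $\mathbb Eh_i^n$ in the signal and noise entries of $S$ and $X/\sqrt M$. Group the terms by their pattern of equal indices, which is a connected graph rooted at $i$. In a nonzero term no noise entry occurs exactly once, so each adjacent pair of vertices contributes $O(1/N)$. A pattern with $k$ vertices has $O(N^{k-1})$ labellings and at least $k-1$ adjacent pairs.

The moments are therefore bounded. Terms in which an entry of $G$ occurs three times or more vanish in the limit, and the other terms agree asymptotically in the two models. The method of moments concludes the proof. ∎

## Appendix B: The two noise terms

We write $\oint$ for the average over the unit circle and $\|\cdot\|_p$ for the associated norms. Thus $\|f\|_2^2=\Gamma_{00}$. We write $\mathrm dA$ for area on the unit disc $\mathbb D$, and $g(z,w)=\log\big|\frac{1-\bar zw}{z-w}\big|>0$ for its Green function. The quantities $P$ and $E$ are defined in (4).

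**Lemma 6.** *Let $f$ have real coefficients and be analytic near $\overline{\mathbb D}$. Let $\phi_k$ be the Fourier coefficients of $|f|^2$ on the circle. Then $\sum_{i,j\ge0}\Gamma_{ij}^2=E+\|f\|_4^4$, and*
$$E=\frac12\sum_nn\,(f^2)_n^2-\sum_{k\in\mathbb Z}|k|\phi_k^2=\frac4{\pi^2}\iint g(z,w)|f'(z)|^2|f'(w)|^2\,\mathrm dA\,\mathrm dA. \tag{B1}$$
*Moreover, for an absolute constant $C$,*
$$\int|f'|^4(1-|z|^2)^2\,\mathrm dA\le CE. \tag{B2}$$

*Proof.* Expand the squares in $E$. A product $f_{n_1}f_{n_2}f_{n_3}f_{n_4}$ with $n_1+n_3=n_2+n_4$ occurs $\min_ln_l$ times. It occurs once more in the sum over $i,j\ge0$, which gives the first claim. The first equality in (B1) follows from
$$2\min_ln_l=n_1+n_3-|n_1-n_2|-|n_1-n_4|.$$

The two sums in (B1) are $1/(2\pi)$ times the Dirichlet integrals of $|f|^2$ and of the harmonic function $H$ with the same boundary values. By Dirichlet's principle,
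$$E=\frac1{2\pi}\int|\nabla(H-|f|^2)|^2\,\mathrm dA.$$
The function $H-|f|^2$ vanishes on the circle and has Laplacian $-4|f'|^2$. Green's formula gives the second equality.

On the disc $|w-z|\le(1-|z|)/2$ we have $g\ge\log2$. Subharmonicity then gives
$$(1-|z|)^2|f'(z)|^2\le C\int g(z,w)|f'(w)|^2\,\mathrm dA(w).$$
Multiply by $|f'(z)|^2$ and integrate to get (B2). ∎

**Lemma 7.** *Let $\rho\to0$ and $\lambda\to1$, and let $f=f_\rho$ be normalized by $\psi_0=1$.*

(a) *If $\mathcal S/\rho\to\infty$, then $T_0\to0$, $\psi_1\to1$ and $1/\mathcal S\ge(1-o(1))(P+E/\rho)$.*

(b) *If $\|f\|_2\to0$, $\|f\|_4^4=o(E)$ and $(\sum|f_k|)^2\sum kT_k^2=O(1)$, then $1/\mathcal S\sim P+E/\rho$.*

*Proof.* We have $m\le1+\mu$. For every $\lambda$, the last term of (2) therefore gives
$$\mathcal S\le\frac{\rho(1+\mu)^2}{\alpha(1-\rho)\|f\|_2^4}. \tag{B3}$$
So $\|f\|_2\to0$ in both cases.

From $f_k=T_k-\lambda T_{k+1}$ we get $\|f\|_2\ge1-\lambda\sqrt{1-T_0^2}$. Hence $T_0\to0$ and $m\to1$. Also $\sum(T_k-T_{k+1})^2\to0$, so $\psi_i\to1$ for each fixed $i$, and $P\to\infty$. The first sum in (2) is therefore $(1+o(1))P$. Dropping nonnegative terms gives (a).

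For (b), Young's inequality bounds the sum of the $\Lambda_{ij}^2$ by $(\sum|f_k|)^2\sum kT_k^2=o(P)$. By Lemma 6, the other dropped terms are $o(1)+O(\|f\|_4^4/\rho)$. ∎

*Proof of Proposition 2.* Normalize $\psi_0=1$. If $\lambda<1$, then $\|f\|_2\ge1-\lambda$, and (B3) gives $\mathcal S=O(\rho)$. The case $\lambda=1$ follows from Theorem 3.

Let $\lambda>1$. If $\mathcal S$ stays away from $0$, then $\|f\|_2\to0$ by (B3). The recursion $T_{k+1}=(T_k-f_k)/\lambda$ shows that $T$ is within $\|f\|_2/(\lambda-1)$ of $(T_0\lambda^{-k})_k$ in $\ell^2$. Hence $(\psi_i+\mu T_0T_i)/m\to\lambda^{-i}$. Fatou's lemma gives $\limsup\mathcal S\le\lambda^2-1$.

Conversely, fix $\rho$ and take $z^K$ with $K\to\infty$, or $e^{tz}$ with $t\to\infty$. After normalization, $\sum(k+1)|f_k|\to0$. The approximation of $T$ then holds in $\ell^1$, and all terms of (2) but the first vanish. So $\mathcal S\to\lambda^2-1$. ∎

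## Appendix C: Explicit filters, and the classes $\mathcal F_0$ and $\mathcal F_{\rm all}$

For the class under consideration, put $L=\rho^{-1/\delta_\bullet}$ and $\lambda=1+\kappa/L$.

*1. Monomials and exponentials.* Let $f$ be the generating function of a variable $Z$ that is either the constant $K$ or Poisson with mean $t$. Assume $\mathbb EZ/L\to\tau\in(0,\infty)$. Then $T_k=\mathbb E[\lambda^{Z-k}1_{Z\ge k}]$, so for $x\ne\tau$
$$T_{\lfloor Lx\rfloor}\to\Theta(x):=e^{\kappa(\tau-x)}1_{0\le x<\tau}.$$
This convergence is dominated by $Ce^{-x}$, because $\mathbb Ee^{(|\kappa|+1)Z/L}$ is bounded. The autocorrelation of $\Theta$ at $x\in[0,\tau]$ is $e^{\kappa\tau}\sinh(\kappa(\tau-x))/\kappa$. Integrating gives
$$\psi_0\sim L\tau q(\kappa\tau),\qquad P/\psi_0^2\sim L\tau p(\kappa\tau). \tag{C1}$$

For $z^K$ we have $E=K$ and $\|f\|_4=1$.

For $e^{t(z-1)}$, let $I_0,I_1$ be the modified Bessel functions of the first kind. The first term in (B1) is $te^{-4t}I_1(4t)$. We also have
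$$\sum\phi_k^2=\|f\|_4^4=e^{-4t}I_0(4t),\qquad \sum k^2\phi_k^2=te^{-4t}I_1(4t).$$
By Cauchy–Schwarz the second term in (B1) is $O(1)$. Therefore
$$E\big(e^{t(z-1)}\big)\sim\sqrt{t/(8\pi)}. \tag{C2}$$

After normalization, $(\sum|f_k|)^2=O(1/L)$ and $\sum kT_k^2=O(L)$. Lemma 7(b) gives $1/(L\mathcal S)\to J_0(\tau)$ and $J_{\rm cont}(\tau)$ respectively.

*2. PageRank.* Take $f=(1-bz)^{-1}$ with $b=1-1/(2\tau L)$ and $2\kappa\tau<1$. Then $T_k=b^k/(1-b\lambda)$. After normalization,
$$P=\frac{b^2}{1-b^2},\qquad E=P^2(1-b\lambda)^4,\qquad \|f\|_4^4=(b^{-4}-1)E.$$
Again $(\sum|f_k|)^2=O(1/L)$ and $\sum kT_k^2=O(L)$, so $1/(L\mathcal S)\to J_{\rm all}(\tau)$. The restriction $2\kappa\tau<1$ does not change the infimum of $J_{\rm all}$.

This proves the lower bounds on $\mathcal S_\bullet$ in (3). For the upper bounds it suffices to consider filters with $1/\mathcal S=O(L)$, to which Lemma 7(a) applies. We pass to subsequences freely.

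*3. Upper bound for $\mathcal F_0$.* Only the cases $K/L\to0$ and $K/L\to\infty$ remain. Here $T_k=\lambda^{K-k}$ for $k\le K$.

- If $K/L\to0$, then $E/(\rho\psi_0^2)$ is of order $L^2/K\gg L$, which is excluded.
- If $K/L\to\infty$ and $\kappa<0$, it is of order $K\gg L$, which is also excluded.
- If $K/L\to\infty$ and $\kappa\ge0$, then $\psi_{\lfloor Lx\rfloor}/\psi_0\to e^{-\kappa x}$. So $\liminf P/(L\psi_0^2)\ge1/(2\kappa)=J_0(\infty)$, read as $+\infty$ at $\kappa=0$.

*4. Upper bound for $\mathcal F_{\rm all}$.* Normalize $\psi_0=1$, and let $H$ be the symmetric matrix $H_{ik}=f_{i+k+1}$. Then $E=\operatorname{Tr}H^4$ and $(HT)_i=\psi_{i+1}-\lambda\psi_{i+2}$. Since $T$ is a unit vector,
$$E^{1/4}\ge|HT|\ge\sqrt P-\lambda\sqrt{P-\psi_1^2}\ge\frac{\lambda\psi_1^2-2(\lambda-1)P}{2\sqrt P}.$$
If $P/L\to\tau$, this gives $\liminf L^2E\ge(1-2\kappa\tau)_+^4/(16\tau^2)$. Hence $\tau>0$ and $\liminf1/(L\mathcal S)\ge J_{\rm all}(\tau)$. ∎

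## Appendix D: Arbitrary depth and residual strengths

We prove the upper bound in (3) for $\mathcal F_{\rm res}$, which implies it for $\mathcal F_{\rm cont}$. We then prove Theorem 4.

Let $L=\rho^{-2/5}$. Let $f=f_\rho\in\mathcal F_{\rm res}$ be rescaled to $\psi_0=1$, with $1/\mathcal S=O(L)$. By Lemma 7(a), $T_0\to0$ and
$$P=O(L),\qquad E=O(L^{-3/2}),\qquad \frac1{L\mathcal S}\ge\frac PL+L^{3/2}E-o(1). \tag{D1}$$
The constants $C,c>0$ below do not depend on $L$ or on the cutoffs $n,\varepsilon$.

By Rolle's theorem the roots $x_j$ of $f'$ are real. For $z=x+\mathrm iv$ with $f'(x)\ne0$,
$$|f'(z)|^2=f'(x)^2\prod_j\Big(1+\frac{v^2}{(x-x_j)^2}\Big). \tag{D2}$$
So $|f'|$ is nondecreasing in $|v|$.

Define $U_a(z)=(f(z)-f(a))/(z-a)$. Then $\sum T_kz^k=T_0+zU_\lambda$ and $\oint|\sum T_kz^k|^4=1+2P$. Consequently
$$\|U_\lambda\|_2\to1,\qquad\|U_\lambda\|_4^4\sim2P. \tag{D3}$$

The plan is to identify the limit of $f'$ at distance $1/L$ from $z=1$, and to show that $U_\lambda$ loses no mass in this limit.

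### 1. A weighted estimate

Let $k\ge0$ be a bounded function on $\mathbb D$ that is even in $v$ and nonincreasing in $|v|$. Let $\omega(x)=\int k\,\mathrm dv$ be its integral over the vertical chord at $x$. We claim that
$$\mathcal I(k):=\int|f'|^2(1-|z|^2)\,k\,\mathrm dA\le C\sqrt E\,\Big(\int_{-1}^1\frac{\omega(x)^2}{\sqrt{1-x^2}}\,\mathrm dx\Big)^{1/2}. \tag{D4}$$

On each chord, use the probability measure proportional to $(1-|z|^2)\,\mathrm dv$. Under it, $|f'|^2$ and $k$ are negatively correlated, by Chebyshev's inequality for oppositely monotone functions. We may therefore replace $k$ by its mean, which is at most $3\omega/(4\sqrt{1-x^2})$. Cauchy–Schwarz and (B2) give (D4).

Comparing Taylor coefficients shows that any $Q$ analytic near $\overline{\mathbb D}$ satisfies
$$\|Q-Q(0)\|_2^2\le\frac2\pi\int|Q'|^2(1-|z|^2)\,\mathrm dA.$$
Apply this to $Q(z)=f\big(\frac{a-z}{1-az}\big)$ with $\frac12\le a<1$, and change variables. The result is $\|U_a\|_2^2\le\frac2\pi\mathcal I(k_a)$, where $k_a=|1-az|^{-2}$. For this weight $\omega\le2\pi/(1-ax)$. Taking $a=1-n/L$ with $n\ge1$ fixed, we obtain
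$$\|U_a\|_2^2\le\tfrac2\pi\mathcal I(k_a)\le C\sqrt E\,(1-a)^{-3/4}\le Cn^{-3/4}. \tag{D5}$$

### 2. No mass at high frequency

We use the identity
$$(z-\lambda)U_\lambda=(z-a)U_a+f(a)-f(\lambda). \tag{D6}$$
For $a=1-n/L$,
$$|f(a)-f(\lambda)|=|a-\lambda|\,|U_\lambda(a)|\le\frac{|a-\lambda|}{\sqrt{1-a^2}}\le C\sqrt{n/L}.$$
On the arc $z=e^{\mathrm i\theta}$ with $n^2/L\le|\theta|\le\pi$, we have $|z-\lambda|\ge c|\theta|$ and $|z-a|\le2|\theta|$. Hence
$$\int_{|\theta|\ge n^2/L}|U_\lambda|^2\,\mathrm d\theta\le Cn^{-3/4}+C/n. \tag{D7}$$

### 3. The scaling limit

Set $\varphi_L(\zeta)=L^{-1/2}f'(1+\zeta/L)$, with $\zeta=\xi+\mathrm i\eta$. In these variables, (D5) with $n=1$ bounds $\varphi_L$ in $L^2$ on compact subsets of the half-plane $\xi<0$. A subsequence therefore converges locally uniformly there to an analytic function $\varphi$. By Fatou's lemma,
$$\int_{\xi<0}|\varphi(\zeta)|^2\frac{|\xi|}{|1-\zeta|^2}\,\mathrm dA<\infty. \tag{D8}$$

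**Case 1: $\varphi\not\equiv0$.**

*The limit is an exponential.* At a real $\xi<0$ with $\varphi(\xi)\ne0$, write $\varphi_L(\xi+\zeta)=\varphi_L(\xi)\prod_j(1+\beta_j\zeta)$. The $\beta_j$ are real, and
$$\sum\beta_j\to(\log|\varphi|)'(\xi),\qquad \sum\beta_j^2\to-(\log|\varphi|)''(\xi)=:B(\xi)\ge0.$$
Thus $|\varphi(\xi+\mathrm i\eta)|^2\ge\varphi(\xi)^2(1+\eta^2B(\xi))$. If $B>0$ on an interval, the integral over $\eta$ in (D8) diverges. So $B\equiv0$ and $\varphi=C_0e^{\tau\zeta}$. Then (D8) forces $\tau>0$.

Since $\sum\beta_j\to\tau$ and $\sum\beta_j^2\to0$, the convergence $\varphi_L\to C_0e^{\tau\zeta}$ is locally uniform on all of $\mathbb C$.

*The term $P$.* The value $U_\lambda(z)$ is the average of $f'$ over the segment $[\lambda,z]$. Hence, locally uniformly in $\vartheta\in\mathbb R$,
$$L^{-1/2}U_\lambda(e^{\mathrm i\vartheta/L})\to\frac{C_0}\tau\,\frac{e^{\mathrm i\tau\vartheta}-e^{\kappa\tau}}{\mathrm i\vartheta-\kappa}=\frac{C_0}\tau\int\Theta(x)e^{\mathrm i\vartheta x}\,\mathrm dx.$$
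By (D3), (D7) and Plancherel's theorem, $(C_0/\tau)^2\,\tau q(\kappa\tau)=1$. Fatou's lemma for the fourth power, with the integral computed in (C1), gives
$$\liminf P/L\ge\tau p(\kappa\tau). \tag{D9}$$

*The term $E$.* For a bounded density $\chi$ on $\mathbb D$, put
$$\|\chi\|_g^2=\frac4{\pi^2}\iint g(z,w)\chi(z)\chi(w)\,\mathrm dA\,\mathrm dA.$$
This is a norm, it is monotone on nonnegative densities, and $E=\||f'|^2\|_g^2$.

Let $t=\tau L$ and $\chi_t=C_0^2Le^{2t(x-1)}$. This is the squared modulus of the derivative of $(C_0/\tau)L^{-1/2}e^{t(z-1)}$. By (C2),
$$L^{3/2}\|\chi_t\|_g^2\to\frac1{\sqrt{8\pi}\,\tau^{3/2}q(\kappa\tau)^2},\qquad \|\chi_{t/2}\|_g=O(L^{-3/4}).$$

Where $1-x\le n/L$, (D2) gives $|f'(z)|^2\ge f'(x)^2=(1+o(1))\chi_t$. Elsewhere $\chi_t\le e^{-\tau n}\chi_{t/2}$. So on all of $\mathbb D$,
$$\chi_t\le(1+o(1))|f'|^2+e^{-\tau n}\chi_{t/2}. \tag{D10}$$
Take norms, let $L\to\infty$, and then let $n\to\infty$. Together with (D1) and (D9), this gives
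$$\liminf\frac1{L\mathcal S}\ge J_{\rm res}(\tau). \tag{D11}$$

**Case 2: $\varphi\equiv0$.**

Let $a=1-1/L$. We first show that $\|U_a\|_2\to0$. The box $\{1/n\le L(1-x)\le n,\ L|v|\le n\}$ contributes $o(1)$ to $\mathcal I(k_a)$.

Define $k=\min(k_a,4L^2/n^2)$ on the chords that meet the box, and $k=k_a$ on the others. Then $k=k_a$ outside the box, and $\omega\le16L/n$ on the chords that meet it. It follows that
$$\int\frac{\omega^2}{\sqrt{1-x^2}}\,\mathrm dx\le CL^{3/2}n^{-1/2}.$$
By (D4), the complement of the box contributes at most $Cn^{-1/4}$. As $n$ is arbitrary, $\|U_a\|_2\to0$.

Along a subsequence, let $C_1=\lim\sqrt L\,(f(a)-f(\lambda))$. By (D6), for each $\varepsilon>0$,
$$U_\lambda=\frac{f(a)-f(\lambda)}{z-\lambda}+o(1)\quad\text{in }L^2(|\theta|\ge\varepsilon/L).$$
By Cauchy–Schwarz and $\|U_\lambda\|_4^4=O(L)$, the arc $|\theta|<\varepsilon/L$ contributes $O(\sqrt\varepsilon)$ to $\|U_\lambda\|_2^2$. Therefore
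$$\frac{C_1^2}{2\pi}\int_{|\vartheta|\ge\varepsilon}\frac{\mathrm d\vartheta}{\vartheta^2+\kappa^2}=1-O(\sqrt\varepsilon).$$

Letting $\varepsilon\to0$ forces $\kappa\ne0$ and $C_1^2=2|\kappa|$. If $\kappa<0$, then $C_1=\int_\kappa^{-1}\varphi=0$, a contradiction. So $\kappa>0$. Fatou's lemma for the fourth power then gives
$$\liminf\frac1{L\mathcal S}\ge\liminf\frac PL\ge\frac1{2\kappa}=J_{\rm res}(\infty).$$

In both cases $\liminf1/(L\mathcal S)\ge\inf J_{\rm res}$. This completes the proof of Theorem 3. ∎

### 4. Proof of Theorem 4

*The minimizers.* The function $J_{\rm res}$ diverges as $\tau\to0$. If $\kappa\le0$, it also diverges as $\tau\to\infty$. If $\kappa>0$ and $s=\kappa\tau\to\infty$, then
$$\kappa J_{\rm res}=\frac12-(2+o(1))\,se^{-2s}+\frac{4+o(1)}{\sqrt{8\pi}}\,\kappa^{5/2}s^{1/2}e^{-4s},$$
where the $o(1)$ terms depend on $s$ only. So $\inf J_{\rm res}<J_{\rm res}(\infty)$ for every $\kappa$, and the infimum is attained.

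As $\kappa\to+\infty$, a value of $\kappa J_{\rm res}$ below $\frac12$ requires $s\ge(\frac54-o(1))\log\kappa$. Comparison with $s=\frac54\log\kappa$ excludes $s>\frac54\log\kappa+1$.

For $\kappa<0$,
$$|\kappa|J_{\rm res}=|s|p(s)+\frac{|\kappa|^{5/2}}{\sqrt{8\pi}\,|s|^{3/2}q(s)^2}.$$
The first term is bounded, and $|s|^{3/2}q(s)^2\to0$ as $s\to-\infty$. So the minimizing $s$ stays bounded as $\kappa\to-\infty$.

*Statement 1.* An asymptotically optimal sequence in $\mathcal F_{\rm res}$ cannot fall under Case 2. By (D11), its $\tau$ minimizes $J_{\rm res}$. Moreover $f''(1)/(Lf'(1))\to\tau$. Apply this to $(1+tz/K)^K$, with $K$ so large that $\mathcal S$ and $f''(1)/f'(1)$ are within a factor $1+o(1)$ of their values for $e^{tz}$.

*Statement 2.* Suppose that $K=O(L)$ along a subsequence, and consider the box
$$\mathcal B=\{1\le L(1-x)\le2,\ \tfrac12\le\sqrt L\,v\le1\}.$$
On $\mathcal B$, (D2) and Cauchy–Schwarz give
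$$|f'(z)|^2\ge f'(x)^2+v^2f''(x)^2/K\ge f'(x)^2+cL.$$
We may therefore add $cL1_{\mathcal B}$ to the left side of (D10).

The box has area $L^{-3/2}/2$, and $1-|z|\ge1/(3L)$ on it. So $g\ge\log2$ for pairs of its points within distance $1/(6L)$. This gives $\|L1_{\mathcal B}\|_g^2\ge cL^{-3/2}$. Since $g>0$, inequality (D11) improves by a positive constant, which contradicts optimality. ∎

## Appendix E: Symmetrized graph

We prove Theorem 5. Steps 1 and 3 of Appendix A and the invariance argument are unchanged.

The spectral measures of the symmetrized matrix at $\mathbf e'$ and $\mathbf e''$ tend to the semicircle law $\sigma$ on $[-2,2]$, and the cross terms vanish. Let $s(z)=\int\sigma(\mathrm dx)/(z-x)$. By the Sherman–Morrison formula, at $\lambda^{\rm s}=1$ the limiting spectral measure $\nu$ at $\mathbf e$ has transform $s/(1-s)$. That is, $\nu(\mathrm dx)=\sigma(\mathrm dx)/(2-x)$. Equation (A1) now gives
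$$m=\mu\nu(f)^2+\nu(f^2)-\sigma(f^2),$$
$$\begin{aligned}V={}&\operatorname{Var}_\nu\big(f^2+\mu\nu(f)f\big)+\tfrac{1-\rho}\rho\operatorname{Var}_\sigma(f^2)\\&+\alpha\sigma(f^2)\Big(\mu\nu(f)^2+\nu(f^2)+\tfrac{1-\rho}\rho\sigma(f^2)\Big).\end{aligned}$$

Normalize $\nu(f^2)=1$. As in (B3), $\mathcal S^{\rm s}/\rho\to\infty$ forces $\sigma(f^2)\to0$, which we now assume. For every $\varepsilon>0$,
$$|\nu(f)|\le\nu([2-\varepsilon,2])^{1/2}+(\sigma(f^2)/\varepsilon)^{1/2}.$$
Hence $\nu(f)\to0$ and $m\to1$.

Put $\bar f=f^2-\sigma(f^2)$ and $D=\nu(\bar f^2)+\sigma(\bar f^2)/\rho$. By Cauchy–Schwarz,
$$1-o(1)=\nu(\bar f)^2\le D\int\frac{\rho\,\nu(\mathrm dx)}{2+\rho-x}\sim D\sqrt\rho.$$
Thus $D\to\infty$, and
$$1/\mathcal S^{\rm s}\sim D+\alpha\sigma(f^2)^2/\rho\ge(1-o(1))\rho^{-1/2}.$$

For $f=(2+\rho-x)^{-1/2}$, before normalization,
$$\nu(f^2)\sim\rho^{-1/2},\qquad\sigma(f^2)\le1,\qquad\nu(f^4)+\sigma(f^4)/\rho=\nu(f^2)/\rho.$$
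So $\mathcal S^{\rm s}\sim\sqrt\rho$ for this filter. Polynomials approximate it uniformly on $[-2,2]$, which proves the first claim.

For $f=e^{t(x-2)}$, the ratio $\sigma(f^2)/\nu(f^2)$ tends to $0$ exactly when $t\to+\infty$. Laplace's method gives, as $b\to\infty$,
$$\nu(e^{b(x-2)})\sim(\pi b)^{-1/2},\qquad\sigma(e^{b(x-2)})\sim\frac{b^{-3/2}}{2\sqrt\pi}.$$
Hence
$$\frac1{\mathcal S^{\rm s}}\sim\sqrt{\pi t}+\frac{\sqrt\pi}{8\rho\sqrt t}.$$
The right side is minimal at $t=1/(8\rho)$, where it equals $\sqrt{\pi/(2\rho)}$. ∎
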